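Claude

*Autonomous unpublished manuscript*

UDC 519.217

CYBERNETICS AND CONTROL THEORY

# THE LENGTH OF MEMORY NEEDED TO APPROXIMATE LINEAR STOCHASTIC MODELS OF LEARNING

**Abstract.** Usachev approximated the Bush–Mosteller model by an automaton that remembers the last $k$ events. We ask how large $k$ must be to reproduce the limiting distribution, to a fixed accuracy, for all models with $r$ events, contraction coefficients at most $\alpha$, and one closed class of events in a stationary environment. As $r\to\infty$, the answer has order $\ln r$ for fixed $\alpha\le1/5$, but order $r$ for every fixed $\alpha$ sufficiently close to 1. When the coefficients are given in binary and may be exponentially close to 1, even a rough determination of the limiting behavior is NP-hard.

A learning experiment is a sequence of trials. In each trial the subject receives a conditional stimulus, answers with a reaction, and then receives an unconditioned stimulus. This triple is an *event*, and $r$ denotes the number of events. The subject's *behavior* $x$ is the matrix of probabilities of the reactions given the conditional stimuli. In a stationary environment, event $i$ has a probability $p(i\mid x)$ that is linear in $x$. The distance between two behaviors is the largest total variation distance between corresponding rows, and $L$ denotes the weak (Lévy–Prokhorov) distance between distributions of behaviors.

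Our assumptions are as follows.

a) Event $i$ changes the behavior $x$ to $a_ix+b_ix_i$. Here $x_i$ is a fixed behavior, and $b_i=1-a_i$ will be called the *rate* of the event.

b) The contraction coefficients satisfy $0<a_i\le\alpha<1$. We put $\theta=1-\alpha$.

c) The environment is stationary, and the stochastic matrix $Q(i,j)=p(j\mid x_i)$ has exactly one closed communicating class.

Scheme a)–c) is a Bush–Mosteller model ([2]), or MBM. Its behaviors form a Markov chain $\xi(t)$, whose ergodic theory goes back to ([3],[4]). Usachev's approximation of order $k$ ([1]), or ABM $k$, keeps only the last $k$ events. Its behavior $\xi_k(t)$ is the fixed point of the superposition of the corresponding $k$ mappings.\* Both models have unique invariant distributions of behavior, $\mu$ and $\mu_k$.

Theorem 4 of ([1]) states that $\mu_k\to\mu$ in the absence of absorbing sets, and that the number of absorbing sets is reproduced as soon as $k\ge2$. No rate is given. Since the forgotten events have total weight at most $\alpha^k$, one might expect a short memory to suffice. Our main result shows that it need not.

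Call an MBM *simple* if it has one stimulus of each kind and all entries of all the $x_i$ are positive. Events are then the same as reactions, and there are no absorbing sets. For a marked reaction $W$, write
$$f=\int x(W)\,d\mu,\qquad f_k=\int x(W)\,d\mu_k$$
for its asymptotic probabilities. Note that $|f-f_k|\le2L(\mu,\mu_k)$.

**Theorem 1.** *There are absolute constants $\alpha_1<1$ and $c>0$ with the following property. If $\alpha_1\le\alpha<1$, $0<\varepsilon<1$ and $r\ge r_0(\alpha,\varepsilon)$, then some simple MBM with at most $r$ reactions satisfies*
$$f>1-\varepsilon,\qquad\text{while}\qquad f_k<\varepsilon\quad\text{for all }\ \frac1\theta\le k\le\frac{cr}\theta .$$

Thus events whose weight is exponentially small in $r$ can decide which reaction is learned. The order $r$ cannot be increased, and for fast learning the phenomenon disappears.

**Theorem 2.** *For every MBM satisfying a)–c) and every $k\ge1$:*

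1) *$L(\mu,\mu_k)\le k\,e^{8r/\theta}\alpha^{k/2}$. If all the $a_i$ are equal, $r$ may be replaced by 1.*

2) *If $\alpha\le1/5$, then $L(\mu,\mu_k)\le Cr\,(4.8\,\alpha)^k$, where $C$ is an absolute constant.*

Rates for the canonical Markov approximation of a chain of infinite order were obtained in ([5],[6]). Their constants depend on the chain through a non-nullness condition. Theorem 2 is uniform in the environment and in the fixed points, however slowly the model mixes. For finite chains, bounds free of the mixing time are known ([7],[8]). They grow with the number of states, which for the ABM $k$ is $r^k$.

**Theorem 3.** *Let $0<\alpha<1$, $0<\varepsilon<1$, $k\ge1$ and $r\ge3+2\alpha^{-k}\ln(1/\varepsilon)$. Then some simple MBM with $r$ reactions has $f>1-\varepsilon$ and $f_k<\varepsilon$.*

Fix $0<\varepsilon<1/2$. Let $K(r,\alpha)$ be the least $k_0$ such that $L(\mu,\mu_k)\le\varepsilon$ for all $k\ge k_0$ and all models a)–c) with at most $r$ events. Theorems 1–3 immediately give the following.

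**Corollary.** *For fixed $\alpha,\varepsilon$ and all sufficiently large $r$,*
$$\frac{cr}{1-\alpha}\le K(r,\alpha)\le\frac{18r}{(1-\alpha)^2}\qquad\text{if }\alpha\ge\alpha_1,$$
$$\frac{\ln r}{\ln(1/\alpha)}-O(1)\le K(r,\alpha)\le\frac{\ln r}{\ln(1/(4.8\alpha))}+O(1)\qquad\text{if }\alpha\le1/5 .$$

The proof gives $\alpha_1=1-e^{-140}$, which we have not tried to optimize. We do not determine the order of $K$ for $1/5<\alpha<\alpha_1$, nor the exact power of $1-\alpha$.

The last theorem applies to every method of approximation.

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1/2)$. Given a simple MBM with rational parameters written in binary, it is NP-hard to distinguish the case $f>1-\varepsilon$ from the case $f<\varepsilon$.*

Here $\alpha$ is not fixed: the reduction uses exponentially small rates. Unequal rates are essential in Theorems 1, 3 and 4. With equal rates the events form a mixture transition, or imitation, process ([9],[10]). Their asymptotic probabilities then solve the linear system $\pi=\pi Q$, and $f_k=f$ for every $k$. The closest hardness results known to us concern fixation in spatially structured populations ([11]).

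All the proofs use one representation. Let $\omega_t$ be the event of trial $t$, and put
$$w_t(s)=b_{\omega_s}\prod_{s<u<t}a_{\omega_u},\qquad s<t .$$
Then $\xi(t)=\sum_{s<t}w_t(s)x_{\omega_s}$. By linearity, trial $t$ can be carried out by choosing a *parent* $s$ with probability $w_t(s)$ and then drawing $\omega_t$ from $Q(\omega_s,\cdot)$.

Solving the fixed point equation shows that the ABM $k$ does the same, with the parent conditioned to lie in $[t-k,t-1]$. In either model, the probability of choosing $s$ will be called its *weight*. If $k\ge1/\theta$, then $1-\alpha^k\ge1/2$, so a remembered trial has weight between $w_t(s)$ and $2w_t(s)$. The value $k=\infty$ will refer to the MBM itself.

In auxiliary models we allow $a_i=0$; such an event erases the past. A *test* is such a model with three special events $M,W,Z$, where $a_M=a_W=a_Z=0$. The rows of $Q$ for $W$ and $Z$ are left unspecified, and the other rows give $M$ probability zero. A *run* starts with $M$ at time 0 and ends at the first $W$ or $Z$. Let $p_k$ be the probability that it ends at $W$, and put $p=p_\infty$. In describing a test, we assign all unlisted probability in a row to $Z$.

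**Lemma 1.** *Suppose that $Q(i,Z)\ge\delta>0$ for $i\ne W,Z$, and let $v,\varepsilon'\in(0,1]$. There is a simple MBM on the same events, satisfying b), such that*
$$\Bigl|f_k-\frac{p_k}{p_k+v}\Bigr|\le\varepsilon'\qquad(1\le k\le\infty).$$
*In particular, if $p>0$, one can arrange that $f>1-\varepsilon$, and that $f_k<\varepsilon$ whenever $p_k\le\varepsilon^2p$.*

**Proof.** Put $q=\varepsilon'\delta/2$ and
$$Q(Z,M)=q,\quad Q(Z,Z)=1-q,\quad Q(W,Z)=qv,\quad Q(W,W)=1-qv .$$
The occurrences of $Z$ are renewal times. A cycle contains on average one $Z$, $p_k/v$ events $W$, and at most $q/\delta$ other events. Hence the frequency of $W$ is within $\varepsilon'/2$ of $p_k/(p_k+v)$.

Now put $\zeta=\alpha\varepsilon'qv/8$. Replace every zero coefficient by $\zeta$, and let $x_i$ be the mixture of $Q(i,\cdot)$ and the uniform distribution with weights $1-\zeta$ and $\zeta$. Couple the old and new processes. If they have agreed since a common $Z$, they agree at the next trial with probability at least $1-2\zeta$. In any case, both can be made to produce $Z$ with probability at least $qv/2$. The frequency of disagreement is therefore at most $4\zeta/(qv)\le\varepsilon'/2$.

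For the last assertion, take $v=\varepsilon p$ and $\varepsilon'$ small. ∎

A test *has a chain* $M=B_0,B_1,\dots,B_l=W$ if the following conditions hold. For $j\ge1$, only $B_{j-1}$ can produce $B_j$. The entries $Q(B_{j-1},B_j)$ are proportional to a parameter $\gamma\in(0,1]$. All other entries outside column $Z$ are independent of $\gamma$.

A run is *clean* if it contains each $B_j$ exactly once. Its other events are called *fillers*. Let $\Gamma_k$ be the probability of a clean run when $\gamma=1$, and put $\Gamma=\Gamma_\infty$.

**Lemma 2.** *For $1/\theta\le k\le\infty$,*
$$\Gamma_k\le\gamma^{-l}p_k\le\Gamma_k+\gamma\,(l+1)!\,(2/\theta)^{l+1}.$$

**Proof.** The probability of each clean run is proportional to $\gamma^l$. Any other run ending at $W$ has at least $l+1$ chain events after $M$. The weights of one trial, summed over all later times, are at most $2/\theta$. So after $j$ chain events, counting $M$, another occurs with conditional probability at most $2j\gamma/\theta$. Multiply these bounds for $j=1,\dots,l+1$. ∎

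**Proof of Theorem 1.** Put $\lambda=e^{-35}$ and $\beta=\sqrt\theta$, and suppose $\beta\le\lambda^2$. Let $g=\lfloor(r-6)/2\rfloor$ and $\eta=\lambda^g$. We take $r$ so large that $g\ge\max(r/3,1/\beta)$ and $\eta\le\beta$.

The test consists of $Z$, a chain with $l=2g+1$, and three events $H,X,A$. The events $H,B_1,\dots,B_g$ have rate $\theta$. The events $A,B_{g+1},\dots,B_{2g}$ have rate $\beta$. Finally, $a_X=\eta$. The transitions are
$$Q(M,H)=1-\theta,\qquad Q(M,X)=\theta/4,\qquad Q(M,B_1)=\gamma\theta/4,$$
$$Q(H,H)=Q(X,A)=Q(A,A)=1-\theta,\qquad Q(B_j,B_{j+1})=\gamma\quad(1\le j\le2g).$$

The mechanism is as follows. In a clean run with $\gamma=1$, each of $B_1,\dots,B_{2g}$ has exactly one child. Fillers of much larger rate erase it before it has any, and fillers of much smaller rate leave it time to have a second. So the first half of the chain needs $H$, and the second half needs $A$. But $A$ arises only through $X$, which almost erases $H$. Thus $X$ should come after the first half, although its parent must be the initial $M$.

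From now on $\gamma=1$. We first prove that
$$\Gamma\ge\frac{\theta^2}{16}\,\eta\,e^{-30g}.\tag{1}$$
Let $N=\lceil1/\theta\rceil$ and $N'=\lceil1/\beta\rceil$. Consider the following $(NN')^g$ runs. The successive time differences between $M,B_1,\dots,B_g$ lie in $[N,2N)$, and the fillers between them are $H$. The event $X$ immediately follows $B_g$. The successive time differences between $X,B_{g+1},\dots,B_{2g}$ lie in $[N',2N')$, and the fillers between them are $A$. The event $W$ immediately follows $B_{2g}$.

Before $X$, the events $B_j$ with $j\ge1$ have total weight at most $\theta/(1-\alpha^N)\le2\theta$. Hence each $H$ has conditional probability at least $(1-2\theta)(1-\theta)\ge e^{-4\theta}$. Each of $B_1,\dots,B_g$ has conditional probability at least $\theta\alpha^{2N}$, with an extra factor $1/4$ for $B_1$. The event $X$ has conditional probability at least $\theta\alpha^{2Ng}/4$. Since $\alpha\ge e^{-2\theta}$, the first half contributes at least
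$$\frac\theta{16}(N\theta)^ge^{-16N\theta g}\ge\frac\theta{16}e^{-17g}.$$

After $X$, the trials preceding $X$ have total weight at most $\eta\le\beta$, and the later chain events have total weight at most $2\beta$. Hence each $A$ has conditional probability at least $(1-3\beta)(1-\theta)\ge e^{-4\beta}$. The conditional probabilities of $B_{g+1},\dots,B_{2g},W$ have product at least $\theta\eta\beta^g(1-\beta)^{2N'g}$. The second half therefore contributes at least
$$\theta\eta(N'\beta)^ge^{-12N'\beta g}\ge\theta\eta e^{-13g}.$$
This proves (1).

Now let $1/\theta\le k\le\lambda g/\theta$. We divide the clean runs of the ABM $k$ into three classes. Below, $C_\theta$ denotes constants depending only on $\theta$.

1) *The event $X$ does not occur.* All fillers are then $H$. Let $n_j$ be their number between $B_j$ and $B_{j+1}$, with $n_j=0$ for $j>2g$. The conditional probability of $B_{j+1}$ is at most $2\theta\alpha^{n_j}$ for $j\le g$, and at most $2\beta\alpha^{n_j}$ for $j>g$.

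Put $m=\lfloor1/(4\beta)\rfloor$. For $g<i\le2g$, consider the first $\sum_{j=i}^{i+m-1}\min(n_j,m)$ fillers after $B_i$. Each is separated from $B_i$ by fewer than $m$ chain events and fewer than $m^2$ fillers. Since $m^2+m\le k$, the event $B_i$ is still remembered at each of these trials, and its weight is at least $\beta(1-m\beta-m^2\theta)\ge\beta/2$.

If $B_{g+1},\dots,B_{2g}$ have total weight $w$ at some trial, then $H$ has probability at most $1-w\le e^{-w}$. Each $j$ with $g+m\le j\le2g$ is counted above for $m$ values of $i$, and $m\beta/2\ge1/10$. So the conditional probabilities of the fillers have product at most
$$\exp\Bigl(-\frac1{10}\sum_{j=g+m}^{2g}\min(n_j,m)\Bigr).$$
Now sum over the $n_j$. An index $j\le g$ contributes at most 2, and an index $g<j<g+m$ at most $2\beta/\theta$. Every other index contributes at most
$$2\beta\Bigl(\sum_{n\ge0}e^{-n/10}+\frac{e^{-m/10}}\theta\Bigr)\le22\beta .$$
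The first class thus has probability at most $C_\theta(44\beta)^g\le C_\theta\,\eta\,(44\lambda)^g$.

In the other two classes, let $\tau$ be the time of the first $X$. Its parent is $M$, so $\tau\le k$. Call a trial after $\tau$ a *crossing* if its parent precedes $\tau$. Trial $\tau+u$ is a crossing with conditional probability at most $2\eta\alpha^{u-1}$. Hence, at any time from $\tau$ on, a further crossing has conditional probability at most $2\eta/\theta$. The first chain event after $\tau$ is a crossing.

2) *An $H$ or an $X$ occurs after $\tau$.* The first such event is another crossing. This class therefore has probability at most $(2\eta/\theta)^2=C_\theta\,\eta\lambda^g$.

3) *All fillers after $\tau$ are $A$.* Let $j$ be the number of the events $B_1,\dots,B_g$ that precede $\tau$. The probability that $B_1,\dots,B_j$ occur without repetition in the first $k$ trials is at most $\binom kj(2\theta)^j$. A crossing must follow. Then, for each $i$ with $j<i\le g$, the event $B_{i+1}$ must follow $B_i$ with only $A$ in between. This has conditional probability at most $\sum_{n\ge0}2\theta(1-\beta)^n=2\beta$. The class therefore has probability at most
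$$\frac{2\eta}\theta\sum_{j=0}^g\frac{(2\lambda g)^j}{j!}(2\beta)^{g-j}\le\frac{2\eta}\theta(2e\lambda)^g .$$

Adding the three bounds and using (1), we obtain
$$\Gamma_k/\Gamma\le C_\theta(44e^{-5})^g\le C_\theta3^{-g}.$$
For large $r$ this is below $\varepsilon^2/2$. By Lemma 2, a sufficiently small $\gamma\le1/2$ gives $p_k\le\varepsilon^2p$ throughout the range of $k$. Lemma 1, with $\delta=\theta/2$, proves the theorem with $c=\lambda/3$. ∎

**Proof of Theorem 2.** We reduce both models to Markov chains on $r$ states, using regeneration times of the kind constructed in ([12]).

To each trial $t$ attach independent uniform variables $U_{t,1},U_{t,2},\dots$ on $[0,1]$, and an independent random mapping $\Phi_t$ of the events, with $\Phi_t(i)$ distributed as $Q(i,\cdot)$. These *inputs* are independent for different trials. The MBM takes as parent $t-j$, where $j$ is the first index with $U_{t,j}\le b_{\omega_{t-j}}$, and sets $\omega_t=\Phi_t(\omega_{t-j})$. The ABM $k$ does the same, but restarts the search with fresh variables whenever $k$ indices have failed.

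Let $G_t$ be the first $j$ with $U_{t,j}\le\theta$, so that $\mathbf P(G_t>j)=\alpha^j$. At trial $t$, neither model inspects a trial before $t-G_t$. Call $s$ a *cut* if $t-G_t\ge s$ for all $t>s$. This has probability $h=\prod_{j\ge1}(1-\alpha^j)$, where
$$\ln\frac1h=\sum_{m\ge1}\frac{\alpha^m}{m(1-\alpha^m)}\le\sum_{m\ge1}\frac1{m^2\theta}\le\frac2\theta .$$

Both 0 and $m>0$ are cuts exactly when $G_t\le t$ for $1\le t\le m$ and $m$ is a cut. These two conditions involve disjoint sets of inputs. Hence the cuts form a renewal process with renewal sequence $u_m=\prod_{j\le m}(1-\alpha^j)$, and the *blocks* of inputs between successive cuts are independent and identically distributed. The length $n$ of a block has $\mathbf En=1/h$ and $\mathbf P(n=1)=\theta$. The renewal equation gives
$$\sum_{m\ge0}\mathbf P(n>m)z^m=\frac1{1-D(z)},\qquad D(z)=\sum_{m\ge1}\alpha^mu_{m-1}z^m,\tag{2}$$
for all $z>0$ with $D(z)<1$. Here $D(1)=1-h$.

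Call a block *long* if it contains a trial with $G_t>k$. A long block has $n>k$. Comparing the frequency of such trials with that of blocks gives $\mathbf P(\text{long})\le\alpha^k/h$.

The events at successive cuts form a Markov chain, with matrix $P$ for the MBM and $P_k$ for the ABM $k$. Blocks of length one show that $P,P_k\ge\theta Q$, and both chains move only along paths of $Q$. So they have the same single closed class as $Q$, to which we restrict them. Let $\pi,\pi_k$ be their stationary vectors.

The blocks after a cut are independent of the event at that cut. By the law of large numbers, each model therefore has a unique stationary version. In it, the event at the last cut up to a given time has law $\pi$, respectively $\pi_k$, independently of the later inputs.

The two models act identically on a block that is not long. Suppose that a block leads from $i$ to $j\ne i$ in either model. Follow the parents back from its last trial, and erase loops in the resulting sequence of events. This gives trials $t_1<\dots<t_l$ of the block, with $l\le r$, such that $\Phi_{t_l}\circ\dots\circ\Phi_{t_1}(i)=j$. The mappings are independent of the $G_t$, so
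$$|P(i,j)-P_k(i,j)|\le\sum_{l=1}^r\mathbf E\Bigl[\binom nl;\ \text{long}\Bigr]Q^l(i,j).\tag{3}$$
Put
$$E_k=\mathbf E\Bigl[\sum_{l=1}^rl\binom nl\theta^{-l};\ \text{long}\Bigr].$$

We claim that $\pi$ and $\pi_k$ differ by at most $rE_k$ in total variation. As in ([8]), we interpolate and use hitting times. For $0\le s\le1$, let $\tilde P=(1-s)P+sP_k$ have stationary vector $\tilde\pi$. Let $T_i(j)$ be its mean hitting time of $i$ from $j$, with $T_i(i)=0$. For a set $F$ of events, let $\psi$ solve $(I-\tilde P)\psi=1_F-\tilde\pi(F)$. Then $|\psi(j)-\psi(i)|\le T_i(j)$ and
$$\frac d{ds}\tilde\pi(F)=\sum_{i\ne j}\tilde\pi(i)\,(P_k-P)(i,j)\,\bigl(\psi(j)-\psi(i)\bigr).$$
The formula for the mean return time gives $\tilde PT_i\le T_i+1/\tilde\pi(i)$, and hence $(\tilde P^lT_i)(i)\le l/\tilde\pi(i)$. Also $Q^l\le\theta^{-l}\tilde P^l$. By (3), the derivative is at most $rE_k$ in absolute value, which proves the claim.

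Run the two stationary models with the same inputs, and couple their events optimally at the last cut $\sigma\le-k$. Suppose these events agree and none of the trials $-k+1,\dots,0$ lies in a long block. Then the events of trials $-k,\dots,-1$ agree, and the behaviors at time 0 are within $\alpha^k$. A given trial lies in a long block with probability $h\,\mathbf E[n;\text{long}]$. Consequently
$$L(\mu,\mu_k)\le\alpha^k+k\,\mathbf E[n;\text{long}]+\|\pi-\pi_k\|_{TV}\le\alpha^k+(k+r)E_k.\tag{4}$$

For assertion 1), take $y=h\theta^2/4$. Then
$$D(1+y)-D(1)\le\sum_{m\ge1}\alpha^m\bigl((1+y)^m-1\bigr)\le2y/\theta^2=h/2 .$$
By (2), $\mathbf E(1+y)^n\le1+2y/h\le2$. The sum inside $E_k$ is at most $r(3/(y\theta))^r(1+y/3)^n$. Moreover $(1+y/3)^2\le1+y$ and $3/(y\theta)\le e^{5/\theta}$. The Cauchy–Schwarz inequality gives
$$E_k\le re^{5r/\theta}(2\alpha^k/h)^{1/2}.$$
Thus (4) is at most $4kr^2e^{6r/\theta}\alpha^{k/2}\le ke^{8r/\theta}\alpha^{k/2}$.

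If the rates are equal, the parents are independent of the mappings. Then $P$ and $P_k$ are mixtures of powers of $Q$, so $\pi=\pi_k$. Only $\mathbf E[n;\text{long}]$ remains to be estimated, and this is the calculation above with $r=1$.

For assertion 2), take $z=12/(25\alpha)$. Then $D(z)\le12/13$, so (2) gives $\mathbf P(n>m)\le13(25\alpha/12)^m$. The sum inside $E_k$ is at most $n(1+1/\theta)^n\le n(9/4)^n$. Therefore
$$E_k\le30\sum_{m\ge k}(m+1)(75\alpha/16)^m .$$
Since $75\alpha/16\le15/16$ and $75/16<4.8$, the assertion follows from (4). ∎

**Proof of Theorem 3.** We accumulate a small bias along a path, as in the familiar examples for finite chains (compare ([7])). Put $g=r-3$. Take $Z$, events $M=B_0,\dots,B_g=W$ with coefficient zero, and an event $H$ with coefficient $\alpha$. Let $Q(B_{j-1},B_j)=\gamma$. In each specified row, give probability $\delta$ to $Z$ and the remainder to $H$.

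Each $B_j$ erases the past, so the probabilities of the $g$ passages multiply. After $m$ events $H$, the preceding $B_j$ has weight $\alpha^m$, except that in the ABM $k$ its weight is zero for $m\ge k$. Hence
$$\lim_{\delta\to0}\frac{p_k}p=\left(\frac{1-\prod_{0\le m<k}(1-\gamma\alpha^m)}{1-\prod_{m\ge0}(1-\gamma\alpha^m)}\right)^g .$$
As $\gamma\to0$, this tends to $(1-\alpha^k)^g<\varepsilon^2$. Lemma 1 completes the proof. ∎

**Proof of Theorem 4.** We use the hardness of approximating vertex cover in graphs of bounded degree ([13],[14]), in the following form. There is an absolute $\kappa\in(0,1)$ such that, given a graph with $m$ edges and no isolated vertices and an integer $\nu_0\le m$, it is NP-hard to distinguish $\nu\le\nu_0$ from $\nu\ge\nu_0+\kappa m$. Here $\nu$ is the least size of a vertex cover.

We may assume that $m$ is large. Number the edges $1,\dots,m$ and put
$$J=m^{1+\lceil3/\kappa\rceil},\quad n=J^2,\quad\Lambda=J^{2J},\quad\theta=\Lambda^{-m-2},\quad\beta_d=\theta\Lambda^d,\quad\eta=(24/J)^n .$$
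The test has a chain with $l=nm+1$. The events $B_1,\dots,B_{nm}$ are divided into $m$ consecutive *sections* of length $n$, and section $d$ has rate $\beta_d$. For each edge $d$ there are an event $H_d$ of rate $\beta_d$ and an event $X_d$ with coefficient $\theta^2$. For each vertex $u$ there is an event $V_u$ of rate $\theta$. The transitions are
$$Q(M,B_1)=\gamma\theta,\qquad Q(B_j,B_{j+1})=\gamma\quad(j\ge1),\qquad Q(M,V_u)=\eta\theta,$$
$$Q(V_u,X_d)=\theta\ \text{ if $u$ is an end of $d$},\qquad Q(X_d,H_d)=Q(H_d,H_d)=1-\theta .$$
We show that
$$\eta^\nu m^{-2nm}\le\Gamma\le4^m\eta^\nu.\tag{5}$$
The passage from $B_j$ to $B_{j+1}$ will be called a *step* of the section containing $B_j$.

For the lower bound, put $N_d=1/(m\beta_d)$ and consider the following runs. After $M$ come the events $V_u$ of a minimum cover, and then $B_1$. The first step of section $d$ begins with $X_d$. Apart from this, each step of the section has between $N_d$ and $2N_d-1$ fillers, all equal to $H_d$.

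Each $V_u$ has conditional probability at least $\eta\theta/2$, and $B_1$ at least $\theta/2$. The coefficients of all events strictly between $M$ and $W$ have product at least $\theta^{2m}e^{-4n}/2$. So each $X_d$ has conditional probability at least $\theta^{2m+2}e^{-4n}/2$.

During section $d$, the chain events after $X_d$ have total weight at most $\beta_d/(1-e^{-1/m})\le2m\beta_d$, and the trials before $X_d$ have total weight at most $\theta^2$. Each $H_d$ therefore has conditional probability at least $e^{-4m\beta_d}$. The chain event ending a step has conditional probability at least $\beta_d/2$, with an extra factor $\theta^2$ in the first step. Summing over the $N_d$ possible lengths of each step gives
$$\Gamma\ge\eta^\nu\bigl(e^{-12}/(2m)\bigr)^{nm}\theta^{O(m^2)}.$$
Since $m^2\ln(1/\theta)=O(m^3J\ln J)=O(nm)$, the lower bound in (5) follows.

For the upper bound, first change $Q(M,V_u)$ to $\theta$. We claim that, whatever the past, section $d$ is passed cleanly without any $H_d$ with probability at most $\eta$.

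Write $\beta=\beta_d$. The available fillers are the events $X_{d'}$, the *slow* events of rate at most $\beta/\Lambda$, and the *fast* events $H_{d'}$ with $d'>d$, of rate at least $\Lambda\beta$. Call a step *calm* if its fillers are all slow and number at most $\Lambda/(J\beta)$. A step from $B_j$ can be completed without being calm in three ways.

1) *Some $X_{d'}$ occurs.* The later weights of $B_j$ then sum to at most $\theta^2/\theta$. The probability is at most $\theta$.

2) *There are too many fillers, all slow.* During the first $\lfloor\Lambda/(J\beta)\rfloor+1$ of them, $B_j$ has weight at least $\beta/2$. The probability is at most $e^{-\Lambda/(2J)}$.

3) *A fast filler occurs.* Consider the ratio of the total weight of the fast fillers of this step to the weight of $B_j$. It changes only when a new fast filler occurs. The $i$-th raises it by at least $\Lambda(1-\Lambda\beta)^{-i}\ge\Lambda(1+i\theta)$, so it is then at least $\Lambda i(1+i\theta/2)$. A fast parent produces a fast filler or $Z$. The reciprocal of the ratio therefore bounds the probability that $B_j$ is chosen before the next fast filler or $Z$. The total probability is at most
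$$\sum_{i\ge1}\frac1{\Lambda i(1+i\theta/2)}\le\frac{3+\ln(1/\theta)}\Lambda .$$

For large $m$, the three bounds sum to at most $J^{-J-1}$.

Divide the section into $J$ groups of $J$ steps. Suppose the first $i-1$ steps of a group were calm. Each of its first $i$ chain events then has at least $((1-1/J)(1-\beta))^J\ge1/8$ times the weight of the latest one, and these ratios do not change afterwards. In a clean run, the next trial that chooses one of these $i$ events as parent must choose the latest. This has probability at most $8/i$. A group is therefore passed with probability at most
$$8^J/J!+J^{-J}\le(24/J)^J .$$
Multiplying over the groups proves the claim.

Now let $T$ be the set of vertices $u$ for which $V_u$ occurs in a clean run. Restoring $Q(M,V_u)=\eta\theta$ multiplies the probability of the run by at most $\eta^{|T|}$. If an edge $d$ is not covered by $T$, then $H_d$ never occurs, and the claim supplies another factor $\eta$. The sum of $|T|$ and the number of uncovered edges is at least $\nu$. There are at most $4^m$ sets $T$, so (5) follows.

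Put $\Gamma_+=\eta^{\nu_0}m^{-2nm}$. If $\nu\le\nu_0$, then $\Gamma\ge\Gamma_+$. If $\nu\ge\nu_0+\kappa m$, then $\Gamma\le\varepsilon^2\Gamma_+/2$, because $\eta^{\kappa m}\le m^{-3nm}$. Choose $\gamma$ so that the error term in Lemma 2 equals $\varepsilon^2\Gamma_+/2$. Apply Lemma 1 with $\delta=\theta$, $v=\varepsilon\gamma^l\Gamma_+$ and $\varepsilon'=\varepsilon^2/2$. The resulting simple MBM has $f>1-\varepsilon$ in the first case and $f<\varepsilon$ in the second. It has polynomially many reactions, and its parameters are rational numbers computable in time polynomial in $m$. ∎

\* The state of the ABM $k$ is taken to be the word of $k$ events, so the model is well defined even when two words have the same fixed point.
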